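# Below Input-Sparsity Time: Relative-Error Nyström Approximation of Sparse Kernel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that relative-error Nyström approximation of a sparse matrix costs far less than reading the matrix. Let $A$ be an $n\times n$ kernel matrix with unit diagonal and $m\le n^2/(8k)$ non-zero entries. We select $O(k\epsilon^{-1}\log n)$ columns and compute a rank-$k$ intersection matrix with $(1+\epsilon)$ relative Frobenius error in time $(m/n)\cdot\mathrm{poly}(k,1/\epsilon,\log n)$. The matrix may be indefinite, so truncated and nearest-neighbor kernels are covered. For a positive semi-definite matrix with an arbitrary diagonal, we obtain the same error in time $\sqrt m\cdot\mathrm{poly}(k,1/\epsilon,\log n)$, plus one scan of the diagonal if it is not sorted. Lower bounds show that both $m/n$ and $\sqrt m$ are optimal.

**Keywords:** kernel method; Nyström method; low-rank approximation; sparse matrix; sublinear algorithm

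**MSC:** 65F55; 68W20

## 1. Introduction

The Nyström method [2] replaces an $n\times n$ kernel matrix $A$ by $CUC^T$, where $C$ consists of $c$ columns of $A$. If $A$ has $m$ non-zero entries, the conventional method with uniform sampling touches only about $cm/n$ of them. Its weakness is accuracy. On dense inputs it can need $\Omega(\sqrt{nk/\epsilon})$ columns [3] to reach

$$\|A-CUC^T\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2,\tag{1}$$

where $A_k$ is the best rank-$k$ approximation. Modified Nyström methods reach (1) with about $k/\epsilon$ columns [4]. Zhang, Sun, Liu and Chen [1] set out to make such a method as cheap as the conventional one on sparse kernel matrices. Their algorithm takes $O(m\log n)+\tilde O(n)\,\mathrm{poly}(k/\epsilon)$ operations and reads all of $A$, so the comparison relies on parallel hardware.

Three lines of earlier work bear on this goal. Input-sparsity algorithms [6,7] also read all $m$ entries. For symmetric positive semi-definite (SPSD) matrices, Musco and Woodruff [8] and Bakshi, Chepurko and Woodruff [9] read only $\tilde O(n)\,\mathrm{poly}(k/\epsilon)$ entries. The bound $\tilde O(nk/\epsilon)$ of [9] is optimal for dense inputs, but it does not improve with sparsity. The recent length-squared sampler of [10] likewise costs $O(n)$ per column. Finally, the methods of [11,12] assume length-squared sampling access and avoid the factor $n$. To reach (1), they read a submatrix whose two sides each grow at least linearly with $\|A\|_F^2/\|A-A_k\|_F^2$ in the worst case. This ratio can be of order $m/n$, so they can cost $(m/n)^2$. At $m=n^{3/2}$, for example, all three approaches cost at least $n$.

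In this paper, we determine the cost of (1) as a function of $n$ and $m$. In the example above it is $\tilde\Theta(\sqrt n)$ for fixed $k$ and $\epsilon$. The contributions are the following.

- For sparse kernel matrices with unit diagonal, we find $O(k\epsilon^{-1}\log n)$ suitable columns with $\tilde O((m/n)k^2/\epsilon)$ probes. The whole approximation takes $\tilde O(m/n)\,\mathrm{poly}(k/\epsilon)$ time (Theorem 1). This is the dependence on $m$ and $n$ of the conventional method.
- For SPSD matrices with any diagonal, we obtain (1) with a rank-$k$ matrix $U$ in $\tilde O(\sqrt m)\,\mathrm{poly}(k/\epsilon)$ time, after scanning the diagonal if it is unsorted (Theorem 2). No coherence or conditioning assumption is made.
- We prove lower bounds of $\Omega((m/n)k/\epsilon)$ and $\Omega(\sqrt m\,k/\epsilon)$ for the two problems (Theorem 3).

As in [11], the output is implicit: it consists of the column indices and $U$. Any entry of $CUC^T$ can then be evaluated with $2c$ probes. The problem is non-trivial even when $m=O(n)$, because a cluster of $\sqrt n$ nearly identical points adds only about $n$ non-zeros and must be captured.

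Section 2 fixes the notation and the access model. Section 3 develops the sampling tools, and Section 4 gives the two methods. Section 5 proves the lower bounds, and Section 6 concludes. The error bounds are proved in the appendices.

## 2. Notation and Preliminaries

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric, $m=\mathrm{nnz}(A)\ge1$, $1\le k<n$ and $0<\epsilon\le1/2$. We put $\Delta=\|A-A_k\|_F$. The $i$-th column of $A$ is $a_i$, and $d_i=\mathrm{nnz}(a_i)$. We call $i$ and $j$ *neighbors*, written $i\sim j$, if $A_{ij}\ne0$; the case $i=j$ is allowed. The $j$-th row of a matrix $B$ is $B_{j,*}$, its singular values are $\sigma_j(B)$, and its Moore–Penrose inverse is $B^\dagger$. Index sets as subscripts denote submatrices.

The matrix is stored in the usual compressed sparse column format. A *probe* returns a degree $d_i$, an entry $A_{ij}$, or the non-zero at a given position of a column or of the whole array, together with its indices. Each probe takes $O(\log n)$ time. Arithmetic is exact, and a $c\times c$ eigendecomposition costs $O(c^3)$.

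The symbol $\tilde O$ hides powers of $\log(n/\epsilon)$. We fix an integer $\beta=\Theta(\log n)$ with a sufficiently large constant. "With high probability" means failure probability at most $n^{-a}$, where the constant $a$ can be made as large as needed.

**Definition 1 (Sampling at given rates).** *A sample at rates $p_1,\dots,p_n\ge0$ contains $N_i$ copies of $i$, where the $N_i\sim\mathrm{Poisson}(p_i)$ are independent. Its weight matrix $W$ is diagonal, with $w_i=N_i/p_i$, and $w_i=0$ if $p_i=0$.*

Taking the union of independent samples adds their rates. Keeping each copy of $i$ with probability $q_i$ multiplies its rate by $q_i$. If $P$ and $Y$ are fixed and $P_{j,*}=0$ whenever $p_j=0$, then

$$\mathbb E\|P^T(W-I)Y\|_F^2=\sum_{j:\,p_j>0}\|P_{j,*}\|^2\|Y_{j,*}\|^2/p_j.\tag{2}$$

For $\lambda>0$, the ridge leverage scores [16] of the columns of $A$ and their sum are

$$h_i(\lambda)=a_i^T(A^2+\lambda^2I)^{-1}a_i,\qquad h(\lambda)=\sum_ih_i(\lambda).$$

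The eigendecomposition of $A$ gives, for $\alpha\ge1$,

$$h(\lambda)\le k+\Delta^2/\lambda^2,\qquad h_i(\lambda/\sqrt\alpha)\le\alpha\,h_i(\lambda).\tag{3}$$

**Definition 2 (Good columns).** *Let $C$ be $AW^{1/2}$ with the columns of zero weight deleted. We call $C$ $\lambda$-good if*

$$\tfrac18(A^2+\lambda^2I)\preceq CC^T+\lambda^2I\preceq8(A^2+\lambda^2I)\quad\text{and}\quad\sum_iw_id_i\le2m.$$

Column weights can always be absorbed into the final matrix $U$.

## 3. Main Lemmas and Theorems

We first show that a low-rank matrix cannot account for much of the diagonal of a sparse matrix.

**Lemma 1.** *Let $D\ge1$ be an integer. Among the numbers $A_{ii}^2$ with $d_i\le D$, delete the $kD$ largest. The remaining ones sum to at most $\Delta^2$. In particular, if $A$ has unit diagonal and $m\le n^2/(8k)$, then $\Delta^2\ge n/4$.*

**Proof.** An index with $A_{ii}\ne0$ and $d_i\le D$ has at most $D-1$ other neighbors. Greedy coloring splits these indices into $D$ classes $L$ such that each $A_{LL}$ is diagonal. Since $(A_k)_{LL}$ has rank at most $k$, the quantity $\|(A-A_k)_{LL}\|_F^2$ is at least the sum of all but the $k$ largest $A_{ii}^2$ in $L$. Summing over the classes proves the first claim.

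For the second, take $D=\lfloor2m/n\rfloor$. At least $n/2$ indices have $d_i\le D$, so $\Delta^2\ge n/2-2km/n\ge n/4$. □

The next two lemmas assume $|A_{ij}|\le1$. For a $\lambda$-good matrix $C$ with $c$ columns, define

$$u_j=C_{j,*}(C^TC+\lambda^2I)^{-1}C_{j,*}^T,\qquad g_j=\lambda^{-2}\sum_{i\sim j}w_i.$$

Then

$$u_j\le\|C_{j,*}\|^2/\lambda^2\le g_j,\qquad\sum_ju_j\le c,\qquad\sum_jg_j\le2m/\lambda^2.\tag{4}$$

To sample at rates proportional to $g_j$, we draw uniformly random non-zeros from each column $i$ of $C$, at a total rate proportional to $w_id_i$. Thus $C$ need not be read in full.

**Lemma 2.** *With $\tilde O((c+1)m/\lambda^2)$ expected probes, we can define numbers $\tilde u_j$ such that, with high probability, $u_j\le\tilde u_j\le4u_j$ for all $j$. For any $j$, the values $C_{j,*}$, $g_j$ and $\tilde u_j$ can then be computed with $c$ probes and $O(c^2)$ operations.*

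**Proof.** Draw $W'$ at rates $\beta g_j$, form $G'=C^TW'C+\lambda^2I$, and put $\tilde u_j=2C_{j,*}G'^{-1}C_{j,*}^T$. The claims follow from (4) and Theorem A1. □

Algorithm 1 turns good columns into a fresh ridge leverage score sample. It starts with about $m/\lambda^2$ candidate columns, drawn by degree as in [13], and about as many rows. Reading their intersection would have quadratic cost. Instead, the candidates pass through stages. At each stage, half of the undecided candidates are discarded, and the survivors are tested on twice as many rows.

---

**Algorithm 1** Resample$(C,\lambda,\alpha)$

1. **Input:** a $\lambda$-good $C$, where $m/\lambda^2=2^R$ for an integer $0\le R=O(\log n)$, and $\alpha\ge1$.
2. Apply Lemma 2. Draw a *pool* of rows at rates $3\beta g_j$ and read these rows of $C$. Give each copy of $j$ the key $\zeta g_j/\tilde u_j$, with an independent uniform $\zeta\in[0,1]$. Sort the pool by key.
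3. Draw *candidates* at rates $80\alpha\beta d_i/\lambda^2$, using uniformly random non-zeros of $A$.
4. For each candidate copy $i$, do the following for $r=0,1,\dots,R$ until it is accepted or discarded.
   - Put $\theta=2^{-r}d_i/\lambda^2$. Let $W_{i,r}$ be the weight matrix of the union of two samples: the pool copies with key at most $2^r$, and a fresh sample in which each neighbor of $i$ has rate $2\beta/(\lambda^2\theta)$. All copies of $i$ share $W_{i,r}$.
   - Compute $e=\theta+\min_y\{\|y\|^2+\lambda^{-2}\|W_{i,r}^{1/2}(a_i-Cy)\|^2\}$.
   - If $e\ge3\theta$ or $r=R$, accept the copy with weight $1/(80\alpha\beta\theta)$. Otherwise, discard it with probability $1/2$.
5. **Output:** the accepted weighted columns.

---

**Lemma 3.** *With high probability, the output of Algorithm 1 is both $(\lambda/\sqrt\alpha)$-good and $(\lambda/(2\sqrt\alpha))$-good, and the number $N$ of accepted copies satisfies*

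$$\tfrac12\alpha\beta\,h(\lambda)\le N\le120\alpha\beta\,(8h(\lambda)+1).\tag{5}$$

*The expected cost is $\tilde O(\alpha(c+1)m/\lambda^2)$ probes and $\tilde O(\alpha(c+1)^3m/\lambda^2)$ time.*

**Proof.** Condition on the success of Lemma 2, and ignore zero columns. Put

$$\tau_i=a_i^T(CC^T+\lambda^2I)^{-1}a_i=\min_y\{\|y\|^2+\lambda^{-2}\|a_i-Cy\|^2\}.$$

Then $h_i(\lambda)/8\le\tau_i\le8h_i(\lambda)$ and $\tau_i\le d_i/\lambda^2$.

*Each test is accurate.* Fix $i$ and $r$, and let $y$ attain the minimum defining $\tau_i$. Consider $B=[C,\ a_i/\sqrt\theta]$. In the stacked matrix $[B;\lambda I]$, orthogonalize the last column against the others. The result is $\theta^{-1/2}(a_i-Cy;\,-\lambda y;\,\lambda\sqrt\theta)$, whose squared norm is $\lambda^2(\theta+\tau_i)/\theta$. Therefore

$$B_{j,*}(B^TB+\lambda^2I)^{-1}B_{j,*}^T=u_j+\frac{(A_{ji}-C_{j,*}y)^2}{\lambda^2(\theta+\tau_i)}.\tag{6}$$

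We bound $C_{j,*}y$ in two ways. Since $\|y\|^2\le\tau_i$, we have $(C_{j,*}y)^2\le\lambda^2g_j\tau_i$. Also, $(Cy;\lambda y)$ is an orthogonal projection of $(a_i;0)$, so

$$(C_{j,*}y)^2\le u_j\,y^T(C^TC+\lambda^2I)y\le u_j\|a_i\|^2\le u_jd_i=2^r\lambda^2\theta\,u_j.$$

Together with $u_j\le\min\{g_j,2^r\tilde u_j\}$, these inequalities bound (6) by

$$\frac{2\cdot\mathbf 1[j\sim i]}{\lambda^2\theta}+3\min\{g_j,\,2^r\tilde u_j\}.$$

The rate of row $j$ in $W_{i,r}$ is exactly $\beta$ times this number. Applying Theorem A1 to $B$, and evaluating at all vectors of the form $(-y';\sqrt\theta)$, gives

$$\tfrac12(\theta+\tau_i)\le e\le\tfrac32(\theta+\tau_i).\tag{7}$$

For the analysis, draw $W_{i,r}$ in advance for every pair $(i,r)$. A union bound gives (7) for all pairs. Sharing the pool does not affect this bound.

*The output has the right rates.* Condition on all the $W_{i,r}$. Let $\theta_i$ be the first value of $\theta$ at which $i$ would be accepted. The candidates and the discarding coins are independent of the tests, so the output is a sample at rates $p_i=80\alpha\beta\theta_i$.

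Always $\theta_i\ge d_i/m$. If $i$ is accepted at $r=0$, then $\tau_i\le\theta_i$. Otherwise the test at $2\theta_i$ failed, and (7) gives $\tau_i<10\theta_i$. Conversely, acceptance means that $\theta_i=d_i/m$ or, by (7), that $\theta_i\le\tau_i$. Hence

$$\alpha\beta\max\{h_i(\lambda),\,d_i/m\}\le p_i\le80\alpha\beta\,(8h_i(\lambda)+d_i/m).$$

The total rate is at least $\beta$, so Poisson concentration gives (5). By (3) and Theorem A1, the output $C'$ satisfies, for $\mu=\lambda/\sqrt\alpha$,

$$\tfrac12(A^2+\mu^2I)\preceq C'C'^T+\mu^2I\preceq\tfrac32(A^2+\mu^2I).$$

Halving $\mu$ worsens each constant by at most a factor of four. Theorem A1, applied to the single column $(\sqrt{d_i})_i$ with zero ridge, shows that the new weights satisfy $\sum_iw_i'd_i\le2m$. This proves both goodness claims.

*Cost.* Step 2 uses $\tilde O((c+1)m/\lambda^2)$ expected probes by (4). For Step 4, charge stage $r$ for every candidate that survives its first $r$ coins, even if it was accepted earlier. The expected number of these candidates is $80\alpha\beta2^{-r}m/\lambda^2$, and they are independent of the tests.

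In expectation, one test uses at most $12\beta2^rc$ pool rows, at one probe each, and $2\beta2^r$ fresh rows, at $c+1$ probes each. The powers of two cancel, and there are $O(\log n)$ stages. Solving the least-squares problems multiplies the bound by $O((c+1)^2)$. □

For a general SPSD matrix, the entries are not bounded on the scale of $\Delta$. We use a different fact: about $\sqrt m$ indices account for all the large eigenvalues, and they can be found by deleting whole neighborhoods.

Put $D=\lceil\sqrt m\rceil$. At most $D$ indices have $d_i>D$, and probing every $D$-th position of the array finds them all. By Lemma 1, the squared diagonal entries outside the $(k+1)D$ largest sum to at most $\Delta^2$. We choose a *head* of $O(kD)$ indices and, for every other index, a number $z_i\ge A_{ii}$ such that

$$Z:=\sum_iz_i^2\le2\Delta^2.\tag{8}$$

In general, we scan the diagonal, take its $(k+1)D$ largest entries as the head, and put $z_i=A_{ii}$.

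If the diagonal is stored in non-increasing order, no scan is needed. Let $H$ be the least power of two with $H\ge(k+1)D$, and let the head be $\{i<2H\}$. For $2H\le2^s\le i<2^{s+1}$, put $z_i=A_{2^s,2^s}$. This block contributes at most $2\sum_{2^{s-1}<i\le2^s}A_{ii}^2$ to $Z$, so (8) holds. In both cases we can draw $i$ with probability $z_i^2/Z$ in $O(\log n)$ time.

The trials in Algorithm 2 are a sparse variant of the rejection sampler of [10].

---

**Algorithm 2** Localize$(A,t)$

1. **Input:** an SPSD matrix $A$ and an integer $t\ge2k$.
2. Let $K$ consist of the head and all $i$ with $d_i>D$. If $Z=0$, return $K$.
3. Repeat for $\lceil\log_2(2D)\rceil+1$ rounds, with $J=[n]\setminus K$:
   - Run $2D\beta t$ trials, stopping early after $3\beta t$ successes. A trial draws $i$ with probability $z_i^2/Z$ and a uniform position in $\{1,\dots,D\}$. If column $i$ has a non-zero $A_{ji}$ at this position and $i,j\in J$, the trial succeeds with probability $A_{ji}^2/(z_i^2+z_j^2)$. It then returns $i$ or $j$ with equal probability.
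   - Add all neighbors of the returned indices to $K$.
4. **Output:** $K$.

---

**Lemma 4.** *Apart from any scan of the diagonal, Algorithm 2 takes $\tilde O(t\sqrt m)$ time, and $|K|=\tilde O(t\sqrt m)$. With high probability, the complement $J$ of its output satisfies $\|A_{JJ}\|_2^2\le3\Delta^2/t$.*

**Proof.** Returned indices have at most $D$ neighbors, which gives the cost and size bounds. If $Z=0$, then $A_{JJ}=0$. Assume $Z>0$.

Consider one round. For $i\in J$, put $f_i=\sum_{j\in J}A_{ji}^2$. Let $F=\|A_{JJ}\|_F^2$ and $F^*=\max\{F,Z\}$. Adding the two orders in which a pair can be drawn shows that a trial returns $i$ with probability exactly $f_i/(2DZ)$.

The first $\lceil2DZ\beta t/F^*\rceil$ trials have at most $\beta t+1$ expected successes. With high probability, they are therefore all performed. If $j\in J$ satisfies $\sum_{i\in J,\,i\sim j}f_i>F^*/t$, these trials return a neighbor of $j$ except with probability $e^{-\beta}$. So, with high probability, no such $j$ belongs to the set $J'$ that remains after the round. For $x$ supported on $J'$, the Cauchy–Schwarz inequality gives

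$$\sum_{i\in J}(Ax)_i^2\le\sum_{i\in J}f_i\sum_{j\sim i}x_j^2=\sum_{j\in J'}x_j^2\sum_{i\in J,\,i\sim j}f_i\le\frac{F^*}{t}\|x\|^2.$$

Thus $\|A_{J'J'}\|_2^2\le F^*/t$. The best rank-$k$ error of a submatrix is at most $\Delta$, so

$$\|A_{J'J'}\|_F^2\le\Delta^2+kF^*/t\le\Delta^2+\tfrac12\max\{F,2\Delta^2\}.$$

The excess of $F$ over $2\Delta^2$ therefore halves in each round. Initially $F\le DZ\le2D\Delta^2$, because $A_{ij}^2\le A_{ii}A_{jj}\le(z_i^2+z_j^2)/2$. Hence $F^*\le3\Delta^2$ at the start of the last round, and the claim follows. □

## 4. Sublinear Modified Nyström Method

### 4.1. Description of the Algorithms

Algorithm 3 treats symmetric matrices with entries in $[-1,1]$. Every SPSD matrix with unit diagonal has this property, and keeps it when off-diagonal entries are dropped.

The algorithm lowers the ridge parameter geometrically, as in [14,15], and calls Algorithm 1 at each level. It then computes the intersection matrix from two independent sketches, using a regularized form of the formula in [1,5]. The final truncation is carried out in the metric of $C$, since that metric governs the error of $CUC^T$.

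For symmetric $B$, let $[B]_k$ keep the $k$ eigenvalues of largest magnitude. If $A$ is known to be SPSD, let it keep instead the $k$ largest eigenvalues, with negative ones set to zero.

---

**Algorithm 3** Sparse Kernel Nyström

1. **Input:** symmetric $A$ with $|A_{ij}|\le1$, parameters $k$ and $\epsilon$, and $1\le\gamma\le m$.
2. Set $\lambda=\sqrt m$, and let $C$ have no columns.
3. Compute $C'=\mathrm{Resample}(C,\lambda,1)$. If fewer than $2040\beta k$ copies were accepted and $\lambda^2>\gamma/k$, set $C=C'$, halve $\lambda$, and repeat this step.
4. Replace $C$ by $\mathrm{Resample}(C,\lambda,1/\epsilon)$, and set $\mu=\sqrt\epsilon\,\lambda$.
5. Apply Lemma 2 to $(C,\mu)$. Draw independent $W_1,W_2$ at rates $\beta\epsilon^{-2}\tilde u_j$, by thinning samples at rates $4\beta\epsilon^{-2}g_j$.
6. Put $G_s=C^TW_sC+\mu^2I$ for $s=1,2$. Compute $\hat U=G_1^{-1}C^TW_1AW_2CG_2^{-1}$ and $\tilde U=(\hat U+\hat U^T)/2$.
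7. **Output:** the indices and weights of $C$, and $U=G_1^{-1/2}[G_1^{1/2}\tilde UG_1^{1/2}]_kG_1^{-1/2}$.

---

Algorithm 4 treats general SPSD matrices. After localization, it oversamples the scores of [17] as in [8], and applies the power method [18] to the sampled block.

---

**Algorithm 4** Sparse SPSD Nyström

1. **Input:** an SPSD matrix $A$, and parameters $k$ and $\epsilon$.
2. Compute $K=\mathrm{Localize}(A,\lceil3k/\epsilon^3\rceil)$.
3. Compute the scores $\tilde\ell_i$ of $A_{KK}$ by Theorem A2. Put $\chi=\sqrt{|K|/(k\epsilon)}$, and draw $W$, supported on $K$, at rates $\beta\epsilon^{-2}\chi\tilde\ell_i$. Let $S=W^{1/2}$.
4. Compute $\Omega=S(SAS)^q\Gamma$, where $q=\Theta(\epsilon^{-1}\log n)$ and $\Gamma$ is an $n\times k$ standard Gaussian matrix. Only the sampled rows of $\Gamma$ are generated.
5. **Output:** the sampled indices, and the restriction $U$ of $\Omega(\Omega^TA\Omega)^\dagger\Omega^T$ to them.

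---

### 4.2. Analysis of Running Time

We condition on the success of the lemmas at every call.

1. Algorithm 3 uses $\tilde O(k^2\epsilon^{-4}m/\gamma+k^2\epsilon^{-6})$ probes. Its time is at most $\tilde O(k^2/\epsilon^2)$ times this bound.

   (a) Since $A^2\preceq mI$, the empty matrix is $\sqrt m$-good. By Lemma 3, $C$ is $\lambda$-good at every level. Every level has $\lambda^2\ge\gamma/(4k)$, so there are $O(\log n)$ levels.

   (b) Initially $h(\lambda)\le1$. If Step 3 is repeated, then (5) gives $h(\lambda)\le4080k$, and (3) gives $h(\lambda/2)=O(k)$. Thus $h(\lambda)=O(k)$ and $C$ has $O(k\log n)$ columns at every level.

   (c) By Lemma 3, Steps 3 and 4 use $\tilde O(k^2\epsilon^{-1}m/\gamma)$ probes and produce $c=O(k\epsilon^{-1}\log n)$ columns.

   (d) By (4), Step 5 uses $\tilde O(c\epsilon^{-2}m/\mu^2)=\tilde O(k^2\epsilon^{-4}m/\gamma)$ probes. Each $W_s$ has $\tilde O(k\epsilon^{-3})$ non-zeros, so Step 6 uses $\tilde O(k^2\epsilon^{-6})$ probes.

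2. Apart from any scan of the diagonal, Algorithm 4 uses $\tilde O(\sqrt m\,k^2\epsilon^{-8})$ probes and $\tilde O(\sqrt m\,k^3\epsilon^{-9})$ time.

   (a) Step 2 takes $\tilde O(\sqrt m\,k\epsilon^{-3})$ time, and $|K|$ obeys the same bound.

   (b) Computing the scores takes $\tilde O(|K|k)$ probes and $\tilde O(|K|k^2)$ time. The sample has $c=\tilde O(m^{1/4}k\epsilon^{-4})$ indices.

   (c) Steps 4 and 5 use $c^2$ probes and $\tilde O(qkc^2)$ time.

Aborting at a large constant times the expected cost makes these worst-case bounds, and adds at most $0.01$ to the failure probability.

### 4.3. Error Bound

In both theorems, the algorithm is run with $\epsilon$ divided by a suitable absolute constant.

**Theorem 1.** *Let $A$ be symmetric with $|A_{ij}|\le1$. With probability at least $0.9$, Algorithm 3 returns $O(k\epsilon^{-1}\log n)$ columns and a symmetric $U$ of rank at most $k$ such that*

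$$\|A-CUC^T\|_F^2\le\Delta^2+\epsilon\max\{\Delta^2,\gamma\}.$$

*If $A$ is SPSD, then $U$ can be taken SPSD.*

*In particular, if $A$ has unit diagonal and $m\le n^2/(8k)$, the choice $\gamma=n/4$ gives (1). Selecting the columns then takes $\tilde O(\frac mn\frac{k^2}{\epsilon})$ probes, and the whole algorithm takes*

$$\tilde O\Big(\frac mn\frac{k^2}{\epsilon^4}+\frac{k^2}{\epsilon^6}\Big)\ \text{probes}\quad\text{and}\quad\tilde O\Big(\frac mn\frac{k^4}{\epsilon^6}+\frac{k^4}{\epsilon^8}\Big)\ \text{time}.$$

**Theorem 2.** *Let $A$ be any SPSD matrix. With probability at least $0.9$, Algorithm 4 returns $\tilde O(m^{1/4}k\epsilon^{-4})$ columns and an SPSD matrix $U$ of rank at most $k$ satisfying (1) and $CUC^T\preceq A$. Its running time is $\tilde O(n+\sqrt m\,k^3\epsilon^{-9})$. The term $n$ is absent if the diagonal is stored in non-increasing order.*

## 5. Lower Bounds

Define the *cost* of an algorithm as its number of probes plus $c^2$, the size of $U$. We place no rank restriction on $U$. The proof adapts the planted-block instance of Musco and Woodruff [8] to sparse storage and implicit output.

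**Theorem 3.** *Fix $k$ and $\epsilon$, and let $m\le n^2$ be sufficiently large. Consider algorithms that achieve (1) with probability at least $1/2$ on every input in the stated class. The constants below are absolute.*

*(a) If $m\ge600kn$, the worst-case cost on SPSD matrices with unit diagonal and at most $m$ non-zeros is $\Omega((m/n)k/\epsilon)$.*

*(b) The worst-case cost on SPSD matrices with sorted diagonal and at most $m$ non-zeros is $\Omega(\sqrt m\,k/\epsilon)$.*

**Proof.** Put $D=\lfloor\sqrt{m/2}\rfloor$. Let $n'=n$ in (a) and $n'=D$ in (b). Put $b=\lceil2\sqrt{\epsilon n'/k}\rceil$ and $\delta=n^{-2}$. The assumptions give $kb\le D/8$.

Choose $k$ disjoint $b$-subsets of $[D]$ uniformly at random, and call them clusters. Set the first $n'$ diagonal entries to one. For distinct $i,j\le D$, set $A_{ij}=1$ if they share a cluster, and $A_{ij}=\delta$ otherwise. All other entries are zero.

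The leading block is a convex combination of the all-ones matrix and a direct sum of all-ones matrices, so $A$ is SPSD. It has at most $m$ non-zeros, and its sparsity pattern does not depend on the clusters. Subtracting $1-\delta$ times the all-ones block of each cluster shows that $\Delta^2\le n'+1$.

Suppose the cost never exceeds $D^2/(900b^2)$. Fix the random bits and all clusters but one, and run the algorithm with that cluster absent. The omitted cluster is a uniform $b$-subset of at least $D/2$ indices. The probability that it contains a probed off-diagonal pair or a selected index is at most

$$\frac{D^2}{900b^2}\Big(\frac{2b}D\Big)^2+\frac D{30b}\cdot\frac{2b}D<0.1.$$

Otherwise the run on $A$ is identical and selects no index of this cluster. By Markov's inequality, with probability at least $0.8$, at least $k/2$ clusters contain no selected index.

On this event, let $L\subseteq[D]$ consist of the indices that are neither selected nor in a cluster with a selected index. Then $|L|\ge D-c-kb\ge D/2$. The rows of $C$ indexed by $L$ are equal, so $CUC^T$ is constant on $L\times L$. The number $x$ of ones in $A_{LL}$ satisfies $|L|+kb(b-1)/2\le x\le D+kb^2$. Hence the squared error on $L\times L$ is at least

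$$(1-\delta)^2x\,(1-x/|L|^2)\ge x-2-4x^2/D^2\ge x-10-b^2/8.$$

Each unselected index in $(D,n']$ contributes a further error of one. Since $c\le D/b=o(n')$ and $kb=o(n')$, the total is at least

$$n'+\tfrac38kb^2-o(n')\ge(1+\tfrac32\epsilon-o(1))\,n'>(1+\epsilon)\Delta^2.$$

The success probability is thus at most $0.2$, a contradiction. The cost is therefore $\Omega(D^2/b^2)=\Omega(mk/(\epsilon n'))$, which gives both claims. □

The scan in Theorem 2 cannot be avoided for an unsorted diagonal. For $A=I+ne_re_r^T$ with a random $r$, any approximation satisfying (1) must select column $r$, and this costs $\Omega(n)$.

## 6. Conclusions

For fixed $k$ and $\epsilon$, relative-error Nyström approximation costs $\tilde\Theta(m/n)$ on sparse kernel matrices with unit diagonal. The modified method can therefore match the dependence on $m$ and $n$ of the conventional one, as sought in [1], without parallel hardware. For general SPSD matrices with a sorted diagonal, the cost is $\tilde\Theta(\sqrt m)$.

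The results are theoretical, and the polynomial factors in $k$ and $1/\epsilon$ are not shown to be optimal. Column selection in Theorem 1 is within a factor $\tilde O(k)$ of the lower bound, while the other steps leave larger gaps. We also do not know whether Theorem 2 holds with only $\tilde O(k/\epsilon)$ columns.

## Appendix A. Key Theorems Used in Our Proofs

**Theorem A1** ([16,19])**.** *Let $B$ have at most $n+1$ columns, let $\lambda\ge0$, and let $0<\eta\le1/2$. Draw $W$ at rates*

$$p_j\ge\frac{\beta}{4\eta^2}\,B_{j,*}(B^TB+\lambda^2I)^\dagger B_{j,*}^T.$$

*Then, with high probability, $\pm B^T(W-I)B\preceq\eta\,(B^TB+\lambda^2I)$.*

This is the matrix Bernstein inequality after whitening by $B^TB+\lambda^2I$. Each sampled copy contributes a term of norm at most $4\eta^2/\beta$, and the total variance has the same bound. The Poisson form follows by replacing each $N_j$ with a sum of $T$ Bernoulli variables of mean $p_j/T$ and letting $T\to\infty$.

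**Theorem A2** ([17]; see also [8])**.** *Let $B$ be an $N\times N$ SPSD matrix. Put $\rho=\mathrm{tr}(B-B_k)/k$ and $\ell_i=[B(B+\rho I)^\dagger]_{ii}$, so that $\sum_i\ell_i\le2k$. With probability at least $0.99$, numbers $\tilde\ell_i\in[\ell_i,3\ell_i]$ can be computed from $\tilde O(Nk)$ entries of $B$ in $\tilde O(Nk^2)$ time.*

**Lemma A1** ([18])**.** *Let $V\in\mathbb R^{n\times k}$ have orthonormal columns, and let $\Gamma\in\mathbb R^{n\times k}$ be standard Gaussian. With probability at least $0.99$, $\|\Gamma\|_2=O(\sqrt n)$ and $\|(V^T\Gamma)^{-1}\|_2=O(\sqrt k)$.*

## Appendix B. Proof of Theorem 1

Put $\bar\Delta^2=\max\{\Delta^2,\gamma\}$. When Step 3 ends, either $\lambda^2\le\gamma/k$ or at least $2040\beta k$ copies were accepted. In the second case, (5) gives $h(\lambda)\ge2k$, and (3) gives $\lambda^2\le\Delta^2/k$. Thus, by Lemma 3, the final $C$ is $\mu$-good and

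$$k\mu^2\le\epsilon\bar\Delta^2.\tag{A1}$$

Define

$$G=C^TC+\mu^2I,\qquad P=CG^{-1/2},\qquad\Pi=I-PP^T=\mu^2(CC^T+\mu^2I)^{-1}.$$

Goodness gives $\|\Pi^{1/2}A\|_2^2\le8\mu^2$. The same bound holds for $\Pi A$, and with $A_k$ in place of $A$. The row spaces of $A_k$ and $A-A_k$ are orthogonal, so

$$\|\Pi A\|_F^2\le8k\mu^2+\Delta^2=O(\bar\Delta^2).\tag{A2}$$

*A good intersection matrix exists.* This step is a regularized version of an argument in [7,9]. Let $X_0=P^TAP$ and $X_*=P^TA_kP$. Since $\|P\|_2\le1$, every $X$ satisfies

$$\|A-PXP^T\|_F^2\le\mathcal L(X):=\|A\|_F^2-2\langle X_0,X\rangle+\|X\|_F^2.$$

Using $AA_k=A_kA=A_k^2$, we obtain

$$\langle X_0,X_*\rangle=\|A_k\|_F^2-2\,\mathrm{tr}(A_k\Pi A_k)+\mathrm{tr}(\Pi A\,\Pi A_k)\ge\|A_k\|_F^2-24k\mu^2.$$

Indeed, each matrix under a trace has rank at most $k$ and spectral norm at most $8\mu^2$. Since $\|X_*\|_F\le\|A_k\|_F$ and $X_0-X_*=P^T(A-A_k)P$, it follows that

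$$\mathcal L(X_*)\le\Delta^2+48k\mu^2,\qquad\|X_0-X_*\|_F\le\Delta.\tag{A3}$$

*The sketches estimate $X_0$.* The rates of $W_1$ and $W_2$ are at least $\beta\epsilon^{-2}\|P_{j,*}\|^2$. For $s=1,2$, put

$$M_s=G^{-1/2}G_sG^{-1/2}=I+P^T(W_s-I)P,\qquad E_s=M_s^{-1}P^T(W_s-I).$$

Theorem A1 gives $\|M_s-I\|_2\le\epsilon/2$. For any $Y$ independent of $W_s$, Equation (2) and Markov's inequality then give $\|E_sY\|_F=O(\epsilon)\|Y\|_F$, except with probability $0.01$.

Multiplying by $M_s$ verifies the identity $M_s^{-1}P^TW_s=P^T+E_s\Pi$. Hence $\hat X=G^{1/2}\hat UG^{1/2}=M_1^{-1}P^TW_1AW_2PM_2^{-1}$ satisfies

$$\hat X-X_0=E_1\Pi AP+(E_2\Pi AP)^T+E_1\Pi(E_2\Pi A)^T.$$

Apply the preceding bound with $Y=\Pi A$ for both sketches, and with $Y=\Pi(E_2\Pi A)^T$ for $W_1$. By (A2), $\|\hat X-X_0\|_F=O(\epsilon\bar\Delta)$. Since $X_0$ is symmetric, the same bound holds for $\tilde X=G^{1/2}\tilde UG^{1/2}$.

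*Truncation.* Put $X=G^{1/2}UG^{1/2}$, so that $CUC^T=PXP^T$. The matrix $U$ minimizes $\|G_1^{1/2}(\tilde U-U')G_1^{1/2}\|_F$ over symmetric $U'$ of rank at most $k$. In the SPSD variant, the minimum is over SPSD matrices of rank at most $k$. In both cases $G^{-1/2}X_*G^{-1/2}$ is feasible.

The singular values of $G_1^{1/2}G^{-1/2}$ are $1\pm O(\epsilon)$, so $\|\tilde X-X\|_F\le(1+O(\epsilon))\|\tilde X-X_*\|_F$. With (A3), this gives

$$\|X_0-X\|_F\le\|X_0-X_*\|_F+O(\epsilon\bar\Delta).$$

Therefore

$$\mathcal L(X)-\mathcal L(X_*)=\|X_0-X\|_F^2-\|X_0-X_*\|_F^2\le O(\epsilon\bar\Delta^2).$$

By (A1) and (A3), the squared error is at most $\Delta^2+O(\epsilon\bar\Delta^2)$. The failure probabilities sum to less than $0.1$, and rescaling $\epsilon$ proves the first claim. The unit-diagonal case follows from Lemma 1, and the costs from Section 4.2. □

## Appendix C. Proof of Theorem 2

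Put $\nu=\Delta\sqrt{\epsilon/k}$, and let $J=[n]\setminus K$. Let $I_K$ be the coordinate projector onto $K$, and define

$$\Sigma_K=A^{1/2}I_KA^{1/2},\qquad\Sigma=A^{1/2}WA^{1/2}.$$

Then $\Sigma_K\preceq A$, and Lemma 4 gives $\|A-\Sigma_K\|_2=\|A_{JJ}\|_2\le\epsilon\nu$.

*The sample approximates $A$.* By the Cauchy–Schwarz inequality, the ridge of Theorem A2 for $A_{KK}$ satisfies $\rho\le\sqrt{|K|}\,\Delta/k$. Thus $\rho/\chi\le\nu$. Since $|K|\ge k$, we have $\chi\ge1$, and dividing the ridge by $\chi$ multiplies each score by at most $\chi$. These scores are the row scores of $I_KA^{1/2}$. Theorem A1 with $\lambda^2=\rho/\chi$ therefore gives $\pm(\Sigma-\Sigma_K)\preceq\epsilon(\Sigma_K+\nu I)$. Consequently,

$$\pm(\Sigma-A)\preceq\epsilon\,(A+2\nu I).\tag{A4}$$

*The power method removes $k$ eigenvalues.* Let $B=\Sigma^qA^{1/2}S$. Then $A^{1/2}\Omega=B\Gamma$ and $BB^T=\Sigma^{2q+1}$. If $Q$ is the projector onto the orthogonal complement of the range of $B\Gamma$, then

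$$A-CUC^T=A^{1/2}QA^{1/2}\succeq0.$$

This residual has the same eigenvalues as $QAQ$.

Let $V$ contain the top $k$ right singular vectors of $B$. Since $QB\Gamma=0$, we have

$$QB=Q(B-B_k)\big(I-\Gamma(V^T\Gamma)^{-1}V^T\big).$$

Lemma A1 gives $\sigma_j(QB)\le O(n)\,\sigma_{k+j}(B)$ for every $j$, where singular values beyond the $n$-th are zero. For a unit vector $x$ in the range of $Q$, Jensen's inequality gives $(x^T\Sigma x)^{2q+1}\le x^TBB^Tx$. By the Courant–Fischer theorem and the choice of $q$,

$$\sigma_j(Q\Sigma Q)\le\sigma_j(QB)^{2/(2q+1)}\le(1+\epsilon)\,\sigma_{k+j}(\Sigma).$$

Write $\sigma_j=\sigma_j(A)$. Applying (A4) on both sides gives $\sigma_j(QAQ)\le(1+O(\epsilon))\sigma_{k+j}+O(\epsilon\nu)$. Hence

$$\sigma_j(QAQ)^2\le(1+O(\epsilon))\,\sigma_{k+j}^2+O(\epsilon\nu^2).\tag{A5}$$

*Summation.* Put $r=\lceil k/\epsilon\rceil$. Use (A5) for $j\le r$, and $\sigma_j(QAQ)\le\sigma_j$ for $j>r$. This gives

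$$\|A-CUC^T\|_F^2\le(1+O(\epsilon))\Delta^2+O(\epsilon r\nu^2)+\sum_{j=r+1}^{r+k}\sigma_j^2.$$

The middle term is $O(\epsilon\Delta^2)$. The last sum consists of the $k$ smallest of the $r$ numbers $\sigma_{k+1}^2,\dots,\sigma_{k+r}^2$, so it is at most $(k/r)\Delta^2\le\epsilon\Delta^2$. The failure probabilities sum to less than $0.1$. Rescaling $\epsilon$ proves (1), and Section 4.2 gives the cost. □

## References

1. Zhang, W.; Sun, Z.; Liu, J.; Chen, S. A More Efficient and Practical Modified Nyström Method. *Mathematics* **2023**, *11*, 2433.
2. Williams, C.; Seeger, M. Using the Nyström method to speed up kernel machines. In *Advances in Neural Information Processing Systems 13*, 2001.
3. Wang, S.; Zhang, Z. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *J. Mach. Learn. Res.* **2013**, *14*, 2729–2769.
4. Wang, S.; Luo, L.; Zhang, Z. SPSD matrix approximation vis column selection: Theories, algorithms, and extensions. *J. Mach. Learn. Res.* **2016**, *17*, 1697–1745.
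5. Ye, H.; Wang, S.; Zhang, Z.; Zhang, T. Fast generalized matrix regression with applications in machine learning. arXiv:1912.12008, 2019.
6. Clarkson, K.L.; Woodruff, D.P. Low rank approximation and regression in input sparsity time. In Proceedings of STOC, 2013.
7. Clarkson, K.L.; Woodruff, D.P. Low-rank PSD approximation in input-sparsity time. In Proceedings of SODA, 2017.
8. Musco, C.; Woodruff, D.P. Sublinear time low-rank approximation of positive semidefinite matrices. In Proceedings of FOCS, 2017.
9. Bakshi, A.; Chepurko, N.; Woodruff, D.P. Robust and sample optimal algorithms for PSD low-rank approximation. In Proceedings of FOCS, 2020.
10. Bhattacharjee, R.; Epperly, E.N.; Musco, C.; Tian, A. Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503, 2026.
11. Frieze, A.; Kannan, R.; Vempala, S. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM* **2004**, *51*, 1025–1041.
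12. Chepurko, N.; Clarkson, K.L.; Horesh, L.; Lin, H.; Woodruff, D.P. Quantum-inspired algorithms from randomized numerical linear algebra. In Proceedings of ICML, 2022.
13. Bhattacharjee, R.; Dexter, G.; Drineas, P.; Musco, C.; Ray, A. Sublinear time eigenvalue approximation via random sampling. *Algorithmica* **2024**, *86*.
14. Kapralov, M.; Lee, Y.T.; Musco, C.; Musco, C.; Sidford, A. Single pass spectral sparsification in dynamic streams. In Proceedings of FOCS, 2014.
15. Rudi, A.; Calandriello, D.; Carratino, L.; Rosasco, L. On fast leverage score sampling and optimal learning. In Proceedings of NeurIPS, 2018.
16. Cohen, M.B.; Musco, C.; Musco, C. Input sparsity time low-rank approximation via ridge leverage score sampling. In Proceedings of SODA, 2017.
17. Musco, C.; Musco, C. Recursive sampling for the Nyström method. In Proceedings of NeurIPS, 2017.
18. Halko, N.; Martinsson, P.-G.; Tropp, J.A. Finding structure with randomness. *SIAM Rev.* **2011**, *53*, 217–288.
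19. Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **2012**, *12*, 389–434.
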